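# One-Way Data Dependencies in Large Databases: A Threshold at τ = 1/4

Claude

*Autonomous unpublished manuscript*

## Abstract

The dependency between two nominal fields can be given a direction by comparing τ(X,Y) with τ(Y,X). We ask which networks of arrows this rule can produce, and how strong the arrows can be. If the numbers of rows and distinct values are unrestricted, any rational numbers in (0, 1/4] are exactly the pairwise τ values of some table. The constant 1/4 is best possible: for almost every way of directing the pairs among n fields, if the backward values tend to zero, then the weakest forward value is limited to 1/4 + O(n^{-1/2}). We also determine exactly which ways of directing all pairs are possible when the value frequencies of each field are given.

## 1 Introduction

Approximate dependencies are usually measured one pair of fields at a time and then drawn as a network. Piatetsky-Shapiro and Matheus (1993) proposed to direct the links with the Goodman and Kruskal (1954) measure τ, a normalization of their probabilistic dependency *pdep*. Their rule draws $X\to Y$ when $\tau(X,Y)>\tau(Y,X)$. They observed that other methods assume an acyclic network, and their rule makes no such assumption. Their bias-corrected measure μ, truncated at zero, is recommended by Parciak et al. (2024) and is used for discovery by Wan and Han (2026).

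It does not seem to have been asked whether these arrows must be consistent with one another. Which networks can occur? How strong must the arrows become before some network is impossible?

For some related rules the arrows never form a cycle. The entropy analogue of τ always points toward the field with smaller entropy, and one-way rules of the form "most A are B" are also acyclic (Lai et al. 2016). Majority voting, in contrast, can direct the pairs among $n$ candidates arbitrarily (McGarvey 1953), although the best margin that can be guaranteed has order $n^{-1/2}$ (Alon 2002). Attainable matrices have been studied for symmetric measures of association (Embrechts et al. 2016, Hofert and Koike 2019), which give no directions.

The closest earlier result concerns transitive relations, such as exact functional dependency. Every directed graph has a transitive subgraph with a quarter of its arcs, and the constant cannot be improved (Chakraborty et al. 2015). We borrow the directed cuts behind that lower bound. The upper bound does not carry over, because τ is not an average of transitive relations (Section 3.1).

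We first find the exact restriction that value frequencies place on the arrows (Theorem 1). We then show that positive rational values of τ up to 1/4 can be prescribed freely, for any number of fields (Theorem 2). This covers the range below 0.05 that Piatetsky-Shapiro and Matheus found typical of their data. Our main result is that 1/4 is sharp, and that almost every network witnesses this (Theorem 3).

The tables in Theorem 2 have many distinct values, and Theorem 4 shows that this is unavoidable. The upper bound of 1/4 concerns one-way arrows, whose backward values are small. We do not determine the best difference $\tau(X,Y)-\tau(Y,X)$ that can be guaranteed when both values may be large.

## 2 The Direction of Dependency

A table is a finite list of rows, and rows may repeat. Choosing a row uniformly makes each field a random variable. Let $p_Y$ be the vector of relative frequencies of the values that occur in $Y$. Let $p_{Y|X}$ be the vector of their conditional frequencies, given the row's value of $X$. With the Euclidean norm,

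$$pdep(Y)=\|p_Y\|^2,\qquad pdep(X,Y)=E\|p_{Y|X}\|^2,$$

$$\tau(X,Y)=\frac{pdep(X,Y)-pdep(Y)}{1-pdep(Y)}=\frac{E\|p_{Y|X}-p_Y\|^2}{1-pdep(Y)}.\tag{1}$$

Whenever τ is used, the fields are assumed to be nonconstant.

> **Definition 1.** A *network* is a tournament on $\{1,\dots,n\}$, $n\ge2$: each pair has exactly one of the arrows $u\to v$ and $v\to u$. A table with fields $X_1,\dots,X_n$ *produces* the network if $\tau(X_u,X_v)>\tau(X_v,X_u)$ for every arrow $u\to v$.

Six rows are enough to produce a cycle.

Table 1: A cyclic dataset

| X | Y | Z |
|---|---|---|
| 1 | 1 | 2 |
| 1 | 2 | 1 |
| 2 | 1 | 1 |
| 1 | 3 | 2 |
| 3 | 2 | 1 |
| 2 | 1 | 3 |

Every field has self-dependency $7/18$, while $pdep(X,Y)=12/18$ and $pdep(Y,X)=11/18$. Thus $\tau(X,Y)=5/11$ and $\tau(Y,X)=4/11$. Rotating the fields preserves the set of rows, so the rule gives $X\to Y\to Z\to X$.

For the general case we use the eigenvalues familiar from categorical analysis of variance (Light and Margolin 1971). If $X$ has $K$ values, the covariance matrix $\mathrm{diag}(p_X)-p_Xp_X^{\top}$ of its indicator vector has rank $K-1$ and trace $1-pdep(X)$. Let $\alpha_1,\dots,\alpha_{K-1}$ be its nonzero eigenvalues divided by the trace. We call

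$$I(X)=[\min_i\alpha_i,\ \max_i\alpha_i]$$

the *interval* of $X$. It depends only on the frequencies of $X$.

Let $f_i$ be the corresponding principal components of the indicator vector, scaled to mean zero and variance one. They form an orthonormal basis of the mean-zero functions of $X$. Define $\beta_j$ and $g_j$ in the same way for $Y$, and put $c_{ij}=E[f_ig_j]$. Expanding $p_{Y|X}-p_Y$ in the eigenvectors for $Y$ gives $\tau(X,Y)=\sum_j\beta_jE[E[g_j\mid X]^2]$. Hence

$$\tau(X,Y)=\sum_{i,j}\beta_jc_{ij}^2,\qquad \tau(Y,X)=\sum_{i,j}\alpha_ic_{ij}^2.\tag{2}$$

**Theorem 1.** Fix rational relative frequencies for $n$ nonconstant fields. A network is produced by some table with these frequencies if and only if

$$\min I(X_u)<\max I(X_v)\quad\text{for every arrow }u\to v.$$

**Proof:** Necessity follows from (2). For sufficiency, let $f_v^-$ and $f_v^+$ be principal components of $X_v$ for its smallest and largest nonzero eigenvalues. Consider the following expansion, in the style of Lancaster (1958):

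$$P(i_1,\dots,i_n)=\prod_v p_{X_v}(i_v)\cdot\Big(1+\gamma\sum_{u\to v}f_u^-(i_u)f_v^+(i_v)\Big).$$

For small $\gamma>0$ this is a distribution with the required marginals. In the marginal of a pair $u\to v$, only that pair's term survives. So (2) gives

$$\tau(X_u,X_v)-\tau(X_v,X_u)=\gamma^2\big(\max I(X_v)-\min I(X_u)\big)>0.$$

The distributions with the given marginals form a rational polytope. A nearby rational point of this polytope satisfies the same strict inequalities and is the distribution of a table. Q.E.D.

A binary field has interval $\{1\}$, and frequencies $(1/2,1/4,1/4)$ give the interval $[2/5,3/5]$. We obtain

**Corollary 1.1.** No arrow ever leaves a binary field. Every network is produced by three-valued fields that all have frequencies $(1/2,1/4,1/4)$.

## 3 The Strength of a Network

The arrows constructed above may be very faint. We now ask for arrows that are strong in one direction and nearly absent in the other.

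> **Definition 2.** The *strength* of a network is the supremum of the numbers $t$ such that, for every $\varepsilon>0$, some table satisfies
> $$\tau(X_u,X_v)\ge t,\qquad \tau(X_v,X_u)\le\varepsilon\qquad\text{for every arrow }u\to v.\tag{3}$$

An acyclic network has strength 1. To see this, take independent keys $k_1,\dots,k_n$, uniform on a large set, and put $X_u=(k_u,\dots,k_n)$. For arbitrary networks, let

$$b_n=\frac{\lfloor n^2/4\rfloor}{n(n-1)}>\frac14.$$

**Theorem 2.** Let $n\ge2$. For any rational numbers $t_{uv}\in(0,b_n)$, one for each ordered pair $u\ne v$, there is a table with $\tau(X_u,X_v)=t_{uv}$ for all $u\ne v$.

**Proof:** To *stack* tables, we rename their values so that no two tables share a value, and then concatenate their rows. To a table $D$ with $N$ rows, possibly with constant fields, attach the rational vector

$$V(D)=\Big(N;\ \big(N\,pdep(X_u,X_v)\big)_{u\ne v};\ \big(N^2pdep(X_v)\big)_v\Big).$$

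This vector is additive under stacking. Let $\mathcal C$ be the convex cone generated by all such vectors. We will use the fact that a convex set and its closure have the same interior.

*Step 1: directed cuts.* Take $S\subset\{1,\dots,n\}$ and $F\subset S\times S^c$. Make one row for each $(k_1,\dots,k_n)\in\{1,\dots,L\}^n$. Let $X_u$ be the tuple consisting of $k_u$ and all $k_v$ with $(u,v)\in F$.

If $(u,v)\in F$, then $X_v=k_v$, so $pdep(X_u,X_v)=1$. For any other pair $u\ne v$, the key $k_v$ is independent of $X_u$, so $pdep(X_u,X_v)\le1/L$. Thus the *pdep* array tends to the indicator of $F$ as $L$ grows.

A uniformly random $S$ of size $\lfloor n/2\rfloor$ puts each ordered pair in $S\times S^c$ with probability $b_n$. By keeping each such pair in $F$ with a suitable probability, we can make the expected indicator any point of $[0,b_n]^{n(n-1)}$. Hence $t=(t_{uv})$ is interior to the convex hull of the *pdep* arrays of all tables, and therefore of finitely many tables. Let $\sigma_0$ bound all the numbers $N\,pdep(X_v)$ in these finitely many tables.

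*Step 2: an interior point.* Take a table with $L$ rows in which $X_v$ is constant and every other field is a key. Its vector, divided by $L^2$, tends to $(0;0;e_v)$, where $e_v$ is a unit vector. So the closure of $\mathcal C$ contains every $(1;t';\sigma')$ with $t'$ near $t$ and all $\sigma'_v\ge\sigma_0$. Consequently

$$\xi=(1;\ t;\ \sigma,\dots,\sigma)$$

is interior to $\mathcal C$ for every $\sigma>\sigma_0$.

*Step 3: exact values.* Since $\mathcal C$ has interior points, every rational vector is a rational linear combination of vectors $V(D)$. We may therefore choose an integer $\sigma>\sigma_0$ such that

$$\zeta=\big(0;\ (\sigma(1-t_{uv}))_{u\ne v};\ 0\big)=\sum_j \ell_jV(D_j)$$

for finitely many tables $D_j$ and integers $\ell_j$.

For small rational $\rho>0$, the rational point $\xi-\rho\sum_jV(D_j)$ lies in $\mathcal C$, so it is a nonnegative rational combination of generators. After enlarging the list of tables, we have $\xi=\sum_jr_jV(D_j)$ with rational $r_j\ge0$, and with $r_j>0$ whenever $\ell_j\ne0$.

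Choose an integer $N>\sigma$ for which all $Nr_j+\ell_j$ are nonnegative integers, and stack that many copies of each $D_j$. The resulting table has vector $N\xi+\zeta$. It has $N$ rows, and

$$pdep(X_v)=\frac\sigma N,\qquad pdep(X_u,X_v)=t_{uv}+(1-t_{uv})\frac\sigma N.$$

By (1), $\tau(X_u,X_v)=t_{uv}$. Q.E.D.

**Corollary 2.1.** Every network on $n$ fields has strength at least $b_n>1/4$.

### 3.1 Sharpness of 1/4

Any average $t$ of indicators of transitive relations satisfies $t_{uv}+t_{vw}-t_{uw}\le1$. The measure τ does not. Let $k_0,k_1$ be independent uniform keys, let $b$ be an independent fair bit, and put

$$X=(k_0,k_1),\qquad Y=(b,k_b),\qquad Z=b.$$

Then $\tau(Y,Z)=1$ and $\tau(X,Z)=0$. As the range of the keys grows, $\tau(X,Y)$ tends to $1/2$ and all three backward values tend to zero. So tables that combine rare and common values can do things that stacked functional dependencies cannot. The next theorem shows that they still cannot raise the threshold.

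Represent a network by the matrix $T$ with zero diagonal and with $T_{uv}=1$, $T_{vu}=-1$ for each arrow $u\to v$. Let $\|T\|$ be its operator norm.

**Theorem 3.** There is an absolute constant $C$ such that, if a table satisfies (3) for a network $T$ on $n$ fields and some $\varepsilon>0$, then

$$t\le\frac14+C\left(\frac{1+\|T\|}{n}+\varepsilon^{1/8}\right).\tag{4}$$

Appendix A contains the proof. The bound does not depend on the number of rows, the numbers of values, or their frequencies.

For a prime $n\equiv3\pmod4$, the Paley network has $u\to v$ when $v-u$ is a nonzero square modulo $n$. Here $TT^\top$ has diagonal entries $n-1$ and all other entries $-1$, so $\|T\|=\sqrt n$.

Random networks behave in the same way. An $n\times n$ matrix with independent mean-zero entries bounded by 1 has norm $O(\sqrt n)$ with probability tending to one (Vershynin 2018, Theorem 4.4.5). We apply this to the upper triangle of $T$.

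**Corollary 3.1.** The Paley networks, and all but a vanishing fraction of the networks on $n$ fields, have strength between $1/4$ and $1/4+O(n^{-1/2})$.

**Corollary 3.2.** The number $1/4$ is the largest $c$ such that, for every $n$, all rational arrays with entries in $(0,c]$ are the pairwise τ values of a table.

For the second corollary, given $c>1/4$, put a rational $t\in(1/4,c]$ on the arrows of a large Paley network and a small rational $\varepsilon$ on their reverses. This array violates (4).

These results also apply to $\mu=1-(1-\tau)(N-1)/(N-K)$ in large tables, where $K<N$ counts the values of the predicting field. We have $0\le\tau-\mu\le(K-1)/(N-K)$. Repeating all rows many times therefore gives Theorem 2 for μ with arbitrarily small error. Theorem 3 holds for μ once the largest ratio $(K-1)/(N-K)$ is added to $\varepsilon$.

## 4 Fields with Few Values

Three values per field suffice to produce any network, but they do not suffice to produce it strongly.

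**Theorem 4.** Suppose that $\tau(X_u,X_v)-\tau(X_v,X_u)\ge\delta$ for every arrow of $T$, and that the fields have $\bar K$ distinct values on average. Then

$$\delta\le\frac{2\|T\|\sqrt{\bar K-1}}{n-1}.$$

**Proof:** On the space of functions of a row, let $P_v=\sum_if_i\otimes f_i$ and $Q_v=\sum_i\alpha_if_i\otimes f_i$, using the components and weights of $X_v$. By (2), $\tau(X_u,X_v)=\langle P_u,Q_v\rangle$ in the Hilbert–Schmidt inner product. The squared Hilbert–Schmidt norms of the $P_u$ sum to $n(\bar K-1)$, and those of the $Q_v$ sum to at most $n$. Hence

$$\delta\,\frac{n(n-1)}2\le\sum_{u,v}T_{uv}\langle P_u,Q_v\rangle\le\|T\|\sqrt{n(\bar K-1)}\,\sqrt n.$$

Q.E.D.

For a Paley network or a typical network, a fixed positive difference thus requires $\bar K$ to grow at least linearly in $n$.

## 5 Summary

Directing dependencies by τ can produce every network. When the frequencies are given, the only obstruction is the order of the fields' intervals.

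With unrestricted numbers of rows and values, positive rational τ values up to 1/4 obey no joint constraint, so no transitivity or acyclicity can be inferred from them. At any fixed level above 1/4, almost every large network of one-way arrows is impossible.

## A Analysis of One-Way Networks

This appendix proves Theorem 3. We divide the values into rare and common ones. Common values turn out to give almost no predictive gain, and predictions of rare values almost never form chains. Chains that end in a common value do occur, as in Section 3.1. We bound them in terms of the self-dependencies, and the normalization in τ then cancels their effect.

### A.1 Notation

Put $\lambda=(1+\|T\|)/n$ and $\theta=\varepsilon^{1/8}$. Since $t\le1$, by taking $C\ge6$ we may assume

$$t\ge1/4,\qquad\lambda\le1/6,\qquad\varepsilon\le1/256.$$

Each column of $T$ has norm $\sqrt{n-1}$, so $\lambda\ge n^{-1/2}$. All implied constants below are absolute.

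Write $\operatorname{avg}$ for the average over indices in $\{1,\dots,n\}$, and $E$ for the expectation over rows. Let $a_{uv}=2$ if $u\to v$, and $a_{uv}=0$ otherwise. The matrix $a$ differs from the all-ones matrix by at most $\lambda n$ in operator norm. As in the expander mixing lemma (Alon and Chung 1988), vectors $f,g\in[0,1]^n$ with averages $\bar f,\bar g$ therefore satisfy

$$\operatorname{avg}_v\big|\operatorname{avg}_wa_{vw}f_w-\bar f\big|\le\lambda,\tag{5}$$

$$\big|\operatorname{avg}_{u,w}a_{wu}f_ug_w-\bar f\bar g\big|\le\lambda\sqrt{\bar f\bar g}.\tag{6}$$

Inequality (5) also holds with $a_{wv}$ in place of $a_{vw}$.

Abbreviate $p_{X_w}$ to $p_w$ and $p_{X_w|X_u}$ to $p_{w|u}$. Let $s_w=pdep(X_w)$ and $s=\operatorname{avg}_ws_w$. By (1) and (3),

$$E\|p_{w|u}-p_w\|^2\le\theta^8\qquad\text{whenever }w\to u.\tag{7}$$

Let $q_{uv}=p_{v|u}(X_v)$ be the conditional frequency of the row's own value of $X_v$. Then $E[q_{uv}\mid X_u]=\|p_{v|u}\|^2$, so $Eq_{uv}=pdep(X_u,X_v)$.

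A value is *rare* if its relative frequency is below $\theta^6$, and *common* otherwise. In a given row, let $R_v$ indicate that the value of $X_v$ is rare, and put $m=\operatorname{avg}_vR_v$ and $z=1-m$.

An arrow $u\to v$ is *heavy* in a row if $R_u=R_v=1$ and $q_{uv}>\theta$. Let $h_{uv}$ indicate that $u\to v$ is a heavy arrow. Note that $h_{uv}$ is a function of $X_u$ and $X_v$.

### A.2 Common Values and Chains

**Lemma 3.1.**

$$E\operatorname{avg}_{v,w}a_{vw}(1-R_v)q_{vw}\le s\,Ez+O(\lambda+\theta).$$

**Proof:** Fix $v\to w$. We have $\|p_{w|v}\|^2\le s_w+2\|p_{w|v}-p_w\|_1$. If $P(i,j)$ is the joint distribution of $X_v,X_w$, then

$$
\begin{aligned}
E\big[(1-R_v)\|p_{w|v}-p_w\|_1\big]&=\sum_{i\text{ common}}\sum_j|P(i,j)-p_v(i)p_w(j)|\\
&=E\sum_{i\text{ common}}|p_{v|w}(i)-p_v(i)|.
\end{aligned}
$$

There are at most $\theta^{-6}$ common values. By Cauchy–Schwarz and (7), the last expression is at most $\theta^{-3}\theta^4=\theta$. Hence $E[(1-R_v)q_{vw}]\le s_wE[1-R_v]+2\theta$. Averaging with (6) proves the lemma. Q.E.D.

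In each row, define $\mathrm{in}_v=\operatorname{avg}_uh_{uv}$ and $\mathrm{out}_v=\operatorname{avg}_wh_{vw}$.

**Lemma 3.2.** For every $v$, $\ E\min(\mathrm{in}_v,\mathrm{out}_v)\le\lambda+2\theta$.

**Proof:** Consider a cycle $u\to v\to w\to u$, and let $i,j,k$ range over the values of $X_u,X_v,X_w$. Summing over the triples that occur, and using $P(i,j,k)\le P(i,k)$, gives

$$E\,\frac{q_{uv}q_{vw}}{q_{uw}}=\sum\frac{P(i,j,k)}{P(i,k)}\cdot\frac{P(i,j)P(j,k)}{P(j)}\le1.$$

By (7),

$$E[R_wq_{uw}]=\sum_{k\text{ rare}}E[p_{w|u}(k)^2]\le\sum_{k\text{ rare}}p_w(k)^2+\theta^8\le2\theta^6.$$

Cauchy–Schwarz now gives

$$\theta\,E[h_{uv}h_{vw}]\le E\big[R_w\sqrt{q_{uv}q_{vw}}\big]\le\sqrt2\,\theta^3.$$

Only cycles contribute to $c_v=\operatorname{avg}_{u,w}a_{wu}h_{uv}h_{vw}$, so $Ec_v\le4\theta^2$. In each row, (6) shows that $r=\sqrt{\mathrm{in}_v\,\mathrm{out}_v}$ satisfies $r^2\le c_v+\lambda r$. Thus $\min(\mathrm{in}_v,\mathrm{out}_v)\le r\le\lambda+\sqrt{c_v}$, and we take expectations. Q.E.D.

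In each row, partition the fields into three sets:

- $A$ contains those with $R_v=1$ and $\mathrm{in}_v\le\mathrm{out}_v$.
- $B$ contains those with $R_v=1$ and $\mathrm{in}_v>\mathrm{out}_v$.
- $Z$ contains those with $R_v=0$.

Write their sizes as $xn$, $yn$ and $zn$, so that $x+y=m$.

Call a heavy arrow *exceptional* unless it goes from $A$ to $B$. An exceptional arrow has its head in $A$ or its tail in $B$, so there are at most $n\sum_v\min(\mathrm{in}_v,\mathrm{out}_v)$ of them. By Lemma 3.2, their expected number is $O(\lambda+\theta)n^2$. Applying (6) to the arrows from $A$ to $B$, and using $xy\le m^2/4$, we obtain

$$E\operatorname{avg}_v2\,\mathrm{in}_v\le\tfrac14E[m^2]+O(\lambda+\theta).\tag{8}$$

Next we bound all chains that begin with a heavy arrow. Put

$$F_v=\operatorname{avg}_u2h_{uv}q_{uv},\qquad G_v=\operatorname{avg}_wa_{vw}q_{vw}.$$

**Lemma 3.3.**

$$E\operatorname{avg}_vF_vG_v\le\tfrac s4E[m^2]+O(\lambda+\theta).$$

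**Proof:** Let $\pi_w=p_w(X_w)$, so that $E\pi_w=s_w$. Let $\kappa_{vw}=E[\pi_w\mid X_v]=\langle p_w,p_{w|v}\rangle$. For a cycle $u\to v\to w\to u$,

$$
\begin{aligned}
E[q_{uv}q_{vw}\mid X_u=i,X_v=j]&=\sum_kP(j,k\mid i)P(k\mid j)\\
&\le\langle p_{w|u},p_{w|v}\rangle\le\kappa_{vw}+\|p_{w|u}-p_w\|.
\end{aligned}
$$

Multiplying by $h_{uv}$ and using (7), we get $E[h_{uv}q_{uv}q_{vw}]\le E[h_{uv}\kappa_{vw}]+\theta^4$.

We use (6) in each row to insert the factor $a_{wu}$, apply this inequality, and use (6) again to remove the factor:

$$
\begin{aligned}
E[F_vG_v]&=E\operatorname{avg}_{u,w}a_{wu}(2h_{uv}q_{uv})(a_{vw}q_{vw})+O(\lambda)\\
&\le E\operatorname{avg}_{u,w}a_{wu}(2h_{uv})(a_{vw}\kappa_{vw})+O(\lambda+\theta)\\
&=E\big[2\,\mathrm{in}_v\cdot\operatorname{avg}_wa_{vw}\kappa_{vw}\big]+O(\lambda+\theta).
\end{aligned}\tag{9}
$$

It remains to show that the last average is close to $s$. For $w\to u$, (7) gives

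$$|\mathrm{Cov}(\pi_u,\pi_w)|=\big|E[\pi_u\langle p_w,p_{w|u}-p_w\rangle]\big|\le\theta^4.$$

Every pair has an arrow, so $\operatorname{avg}_w\pi_w$ has mean $s$ and variance at most $1/n+\theta^4$. By Jensen's inequality and then (5),

$$
\begin{aligned}
E\operatorname{avg}_v\big|\operatorname{avg}_wa_{vw}\kappa_{vw}-s\big|&\le E\operatorname{avg}_v\big|\operatorname{avg}_wa_{vw}\pi_w-s\big|\\
&\le\lambda+n^{-1/2}+\theta^2.
\end{aligned}
$$

Averaging (9) over $v$ and using (8) proves the lemma. Q.E.D.

### A.3 Two Elementary Bounds

For $x,y,z\ge0$ with sum 1, define

$$\Phi=xz+y\max\{x,\ z,\ x+z-3xz\}.$$

The next lemma is a variant of Schur's inequality.

**Lemma 3.4.** If $m=1-z$ and $0\le s\le1$, then

$$\Phi+s\big(z+\tfrac34m^2\big)\le\tfrac14+\tfrac34s.$$

**Proof:** The claim is equivalent to $\Phi+sz(1-3m)/4\le1/4$, and

$$\Phi=\max\{x(1-x),\ mz,\ mz+xy(1-3z)\}.$$

If $m<1/3$, all three terms are at most $mz$. The claim follows because $mz+z(1-3m)/4=(1-m^2)/4$.

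If $m\ge1/3$, it suffices to show $\Phi\le1/4$. This is clear except for the third term when $z<1/3$. In that case

$$4xy(1-3z)\le(1-z)(1-3z)\le(1-2z)^2=1-4mz,$$

as required. Q.E.D.

We must also show that the denominators of τ are not too small on average.

**Lemma 3.5.** $\ 1-s\ge1/96$.

**Proof:** Put $d_v=1-s_v$. Suppose that $v\to w$, $d_v\le d_w$ and $d_v\le1/2$. Fix a most frequent value of each field. Let $U$ and $W$ be the events that $X_v$ and $X_w$, respectively, differ from that value. A self-dependency is at most the largest frequency, so $P(U)\le d_v$ and $P(W)\le d_w$.

Let $p'$ be the distribution of $X_w$ given $U^c$, and let $X'$ be an independent variable with distribution $p'$. The mean minimizes expected squared distance, and $p_{w|v}=p'$ outside $U$. Together with convexity, this gives

$$
\begin{aligned}
\tau(X_v,X_w)\,d_w&\le E\big[1_U\|p_{w|v}-p'\|^2\big]\le2P(U,\ X_w\ne X')\\
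&\le2P(U\cap W)+4P(U)P(W).
\end{aligned}
$$

The last step uses $P(W\mid U^c)\le2P(W)$.

Since $\tau(X_w,X_v)\le\varepsilon$, the variance of $P(U\mid X_w)$ is at most $\varepsilon d_v$. By Cauchy–Schwarz,

$$P(U\cap W)\le P(U)P(W)+\sqrt{P(W)\,\varepsilon d_v}.$$

Therefore $1/4\le\tau(X_v,X_w)\le6d_v+2\sqrt\varepsilon$, which forces $d_v\ge1/48$.

Now let $S=\{v:d_v<1/48\}$. By the preceding argument, every arrow within $S$ strictly decreases $d$. Put $k=\lfloor|S|/2\rfloor$. No arrow goes from the $k$ members of $S$ with smallest $d$ to the $k$ members with largest $d$, so (6) gives $k\le\lambda n$. Thus $|S|\le2\lambda n+1\le3\lambda n\le n/2$. At least half of the fields have $d_v\ge1/48$, and the lemma follows. Q.E.D.

### A.4 Proof of Theorem 3

In each row, we split $\operatorname{avg}_{u,v}a_{uv}R_uq_{uv}$ according to the type of arrow.

1. Arrows between rare values that are not heavy contribute at most $\theta$.
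2. Exceptional arrows contribute $O(\lambda+\theta)$ in expectation.
3. Arrows from $A$ to $Z$ contribute at most $xz+\lambda$, by (6).
4. The remaining arrows are the heavy arrows from $A$ to $B$ and the arrows from $B$ to $Z$. They contribute $\frac1n\sum_{v\in B}(f_v+g_v)$, where

$$f_v=\frac1n\sum_{u\in A}2h_{uv}q_{uv}\le F_v,\qquad g_v=\frac1n\sum_{w\in Z}a_{vw}q_{vw}\le G_v.$$

Apply (5) to the indicators of $A$ and $Z$. It shows that replacing $f_v$ by $\min(f_v,x)$ and $g_v$ by $\min(g_v,z)$ lowers the fourth contribution by at most $2\lambda$.

On the rectangle $[0,x]\times[0,z]$, the function $f+g-3fg$ attains its maximum at a corner. The fourth contribution is therefore at most

$$y\max\{x,\ z,\ x+z-3xz\}+3\operatorname{avg}_vF_vG_v+2\lambda.$$

We add the four contributions and apply Lemma 3.3. Lemma 3.1 accounts for the arrows with $R_u=0$. This yields

$$
\begin{aligned}
\operatorname{avg}_{u,v}a_{uv}\,pdep(X_u,X_v)&\le E\Big[\Phi+s\big(z+\tfrac34m^2\big)\Big]+O(\lambda+\theta)\\
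&\le s+\tfrac14(1-s)+O(\lambda+\theta),
\end{aligned}
$$

where the second line is Lemma 3.4.

On the other hand, (3) gives $pdep(X_u,X_v)\ge s_v+t(1-s_v)$ on every arrow. By (6), the left side is at least $s+t(1-s)-\lambda$. Hence

$$\big(t-\tfrac14\big)(1-s)=O(\lambda+\theta),$$

and Lemma 3.5 gives (4). Q.E.D.
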